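\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Convex domains and the ageing of products]{Hyperbolically completely monotone distributions, convex domains and the relative ageing of products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baricz et al. \cite{BPSS26} showed that the cumulative hazard of the gamma-gamma distribution is a complete Bernstein function when one shape parameter is at most one. The cumulative hazard is the increasing map which turns a lifetime into an exponential one, and in this paper we allow other targets. For random variables with continuous, strictly increasing distribution functions on $(0,\infty)$, write $X\preceq Y$ if $F_Y^{-1}\circ F_X$ is a complete Bernstein function. This relation is stronger than van Zwet's convex transform order. We prove that the distributions with hyperbolically completely monotone (HCM) densities correspond bijectively, up to scale, to the proper convex domains based on $(0,1)$ in the Riemann surface of the normal quantile function, and that $\preceq$ corresponds to inclusion. We deduce that $Y$ is HCM if and only if multiplication by $Y$ preserves $\preceq$ among independent HCM variables, and also if and only if $YW\preceq Y$ for every independent HCM variable $W$. As an application, products of independent gamma variables are ordered by weak majorization of their shapes. Two gamma-gamma distributions are ordered exactly when their smaller shapes and their sums of shapes are ordered in the same direction.
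\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

Throughout the paper a \emph{lifetime} is a positive random variable $X$ whose distribution function $F_X$ is continuous and strictly increasing on $(0,\infty)$. The factors of a product are always independent, and $\gamma_a$ is a gamma variable with shape $a$ and rate one. For two lifetimes, the increasing map which transforms the law of $X$ into the law of $Y$ is
$$T_{X,Y}=F_Y^{-1}\circ F_X .$$
When $Y=\gamma_1$, this is the cumulative hazard of $X$. It is concave if and only if $X$ has a decreasing failure rate (DFR), and subadditive if and only if $X$ is new worse than used (NWU). For a general $Y$, the same conditions say that $Y$ ages faster than $X$. Concavity of $T_{X,Y}$ defines van Zwet's convex transform order $Y\leq_{\rm c}X$, the decrease of $T_{X,Y}(x)/x$ defines the star order, and subadditivity defines the superadditive order, see \cite{vZ64} and \cite[Section 4.B]{SS07}. The following relation implies all three.

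\begin{definition}
{\em For lifetimes $X$ and $Y$ we write $X\preceq Y$ if $T_{X,Y}$ is a complete Bernstein function, that is, if it extends holomorphically to $\C\setminus(-\infty,0]$ and maps the upper half-plane $\Hp$ into itself. By Loewner's theorem this means that $T_{X,Y}$ is operator monotone.}
\end{definition}

Baricz et al. \cite{BPSS26} proved that the gamma-gamma variable $\gamma_a\gamma_b$, which follows the $K$-distribution, is NWU if and only if $\min\{a,b\}\leq1$. In this range their Theorem 5 gives the much stronger relation $\gamma_a\gamma_b\preceq\gamma_1$. They also asked how ageing properties behave under independent products, and showed that one NWU (or DFR) factor makes the product NWU (or DFR). All these results are comparisons with the exponential law, and the strong one comes from writing the survival function as a Laplace transform. This is not possible for $a,b>1$, and the method does not compare two gamma-gamma distributions with each other.

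For other targets, the closest earlier results concern the weaker orders. Van Zwet \cite{vZ64} showed that $T_{\gamma_a,\gamma_b}$ is concave for $a\leq b$, and Arab, Oliveira and Wiklund \cite{AOW21} determined the convex transform order for beta distributions. For the star order, products are understood through a theorem of Lewis and Thompson \cite{LT81}, see also \cite{Kl85}. After taking logarithms, it says that multiplication by $Y$ preserves this order if and only if $\log Y$ has a log-concave density.

In this paper we describe the order $\preceq$ on Bondesson's class of distributions with hyperbolically completely monotone (HCM) densities \cite{Bo92}. This class contains the gamma, gamma-gamma, beta prime, lognormal and generalized inverse Gaussian laws. Our first result is that the HCM property is a form of convexity. The distribution function of an HCM law maps $\Hp$ conformally onto a convex domain in one fixed Riemann surface, every proper convex domain based on $(0,1)$ occurs, and $\preceq$ is inclusion of domains. Our second result is the counterpart of the Lewis--Thompson theorem: if $Y$, $W$ and $W'$ are HCM, then
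$$YW\preceq Y,\qquad\text{and}\qquad W\preceq W'\ \text{ implies }\ YW\preceq YW'.$$
Each of these two properties, required for all HCM variables $W$ and $W'$, characterizes the HCM laws among all lifetimes $Y$. To our knowledge, even the consequence $Y\leq_{\rm c}YW$ is new. Finally, we show that van Zwet's map between gamma laws is a complete Bernstein function, and that
$$\gamma_a\gamma_b\preceq\gamma_{a'}\gamma_{b'}\quad\text{if and only if}\quad\min\{a,b\}\leq\min\{a',b'\}\ \text{ and }\ a+b\leq a'+b'.$$

Several classical ideas enter the proofs. The planar model for the first result is Study's criterion for convex conformal maps \cite{Po75}. Lemma \ref{efron} is an operator monotone version of Efron's monotonicity theorem \cite{Ef65}, and its proof adapts the hyperbolic substitution with which Bondesson proved that products of HCM variables are HCM. The construction of transport maps by a flow is familiar from \cite{KM12}. Here the flow is supplied by Loewner's equation.

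Section 2 collects the known results that we need. Section 3 establishes the correspondence with convex domains, and Section 4 contains the theorem on products. Products of gamma variables are treated in Section 5, and Section 6 is a summary.

\section{\bf Preliminary Results}

It is convenient to work on the logarithmic scale. We put $G_X(x)=F_X(e^x)$, and we denote by $p_X=G_X'$ the density of $\log X$. Let
$$\St=\{z\in\C:|\im z|<\pi\},\qquad \St_+=\St\cap\Hp .$$
Then $X\preceq Y$ if and only if $\tau=G_Y^{-1}\circ G_X$ extends holomorphically to $\St$ and maps $\St_+$ into itself.

Complete Bernstein functions are closed under composition and pointwise limits, and $x/T(x)$ is a complete Bernstein function whenever $T\not\equiv0$ is one \cite[Chapter 7]{SSV12}. Hence $\preceq$ is transitive, it is not affected by rescaling either variable, and it passes to weak limits which are lifetimes. Moreover, if $X\preceq Y$, then
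\begin{equation}\label{schwarz}
0<\im\tau(z)\leq\im z,\qquad z\in\St_+ .
\end{equation}

Let $\Pk$ be the cone of holomorphic functions $v$ on $\St$ which are real on $\R$ and satisfy $\im v\geq0$ on $\St_+$. The Nevanlinna representation in the variable $e^z$ (see \cite[Section V.4]{Bh97}) shows that $v\in\Pk$ if and only if $v(0)\in\R$ and
\begin{equation}\label{pick}
v(z)=v(0)+2\sinh\frac z2\int_{[0,1]}\frac{\mu({\rm d}\lambda)}{\lambda e^{z/2}+(1-\lambda)e^{-z/2}}
\end{equation}
for a finite positive measure $\mu$. By Herglotz's formula in the variable $\zeta=\tanh(z/4)$, which maps $\St$ onto the unit disc, the integrals in \eqref{pick} are exactly the holomorphic functions on $\St$ which are real on $\R$ and have nonnegative real part. The mass of $\mu$ is $v'(0)$, and
\begin{equation}\label{growth}
v'(0)(1-e^{-|x|})\leq|v(x)-v(0)|\leq v'(0)(e^{|x|}-1),\qquad x\in\R .
\end{equation}
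Thus a subset of $\Pk$ which is bounded at $0$ and at $1$ is locally bounded in $\St$. In particular, if a sequence in $\Pk$ converges pointwise on $\R$, then it converges locally uniformly in $\St$ to a member of $\Pk$.

A lifetime $X$ with a density is called \emph{HCM} if, for each $c\in\R$, the product $p_X(c+r)p_X(c-r)$ is a completely monotone function of $\cosh r$. We call $X$ \emph{elementary} if its density has the form
\begin{equation}\label{elementary}
Cx^{a-1}\prod_{j=1}^n(x+t_j)^{-b_j},\qquad a,b_j,t_j>0,\quad b_1+\dots+b_n>a .
\end{equation}
The next lemma is due to Bondesson \cite[Chapters 3--5]{Bo92}, see also the introduction of \cite{BS18}.

\begin{lemma}\label{bondesson}
The following statements are valid.
\begin{enumerate}
\item[\bf a.] $X$ is HCM if and only if $p_X$ is positive and smooth and $-p_X'/p_X$ extends to a member of $\Pk$. In this case $p_X$ is holomorphic and has no zeros in $\St$.
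\item[\bf b.] Elementary laws are HCM, and every HCM law is a weak limit of elementary laws.
\item[\bf c.] If $X$ and $Y$ are HCM and $|q|\geq1$, then $XY$ and $X^q$ are HCM.
\item[\bf d.] Every HCM law is a generalized gamma convolution, that is, a weak limit of laws of finite sums of independent gamma variables with arbitrary shapes and rates.
\end{enumerate}
\end{lemma}

A conformal map $N$ of $\St$ is \emph{normalized} if $N(0)=0$ and $N'(0)>0$. The last two lemmas are Carath\'eodory's kernel theorem \cite[Theorem 1.8]{Po92} and the Loewner--Kufarev equation \cite[Section 6.1]{Po75}, moved from the disc to $\St$ by $\zeta=\tanh(z/4)$. This change of variable turns the vector field $\zeta\,\partial_\zeta$ into $2\sinh(z/2)\,\partial_z$. By \eqref{pick}, it therefore turns the symmetric Loewner fields into members of $\Pk$.

\begin{lemma}\label{kernel}
Let $N_n$ be normalized conformal maps of $\St$ onto $\Omega_n$, and let $\Omega\neq\C$ be a domain containing $0$. Then $N_n$ converges locally uniformly to a conformal map onto $\Omega$ if and only if every compact subset of $\Omega$ lies in $\Omega_n$ for large $n$ and every point of $\partial\Omega$ is a limit of points $\omega_n\in\partial\Omega_n$.
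\end{lemma}

\begin{lemma}\label{loewner}
Let $N_t$, $0\leq t\leq t_1$, be normalized conformal maps of $\St$ onto increasing domains which are symmetric about $\R$, and suppose that $N_t'(0)=e^tN_0'(0)$. Then $\tau_t(z)=N_t^{-1}(N_0(z))$ is absolutely continuous in $t$, and
$$\partial_t\tau_t(z)=-v_t(\tau_t(z))\quad\text{for almost every }t,$$
where $v_t\in\Pk$ is measurable in $t$, $v_t(0)=0$ and $v_t'(0)=1$.
\end{lemma}

\section{\bf HCM distributions as convex domains}

We begin by constructing the surface. For $j=0,1$ let $U_j=\{(r_j,\alpha_j):r_j>0,\ \alpha_j>0\}$, and project these sets to $\C$ by
$$w=r_0e^{i\alpha_0}\ \text{ on }U_0,\qquad w=1-r_1e^{-i\alpha_1}\ \text{ on }U_1 .$$
The parts $\{\alpha_0<\pi\}$ and $\{\alpha_1<\pi\}$ both project bijectively onto $\Hp$. We identify them and obtain a Riemann surface $\Sigma=U_0\cup U_1$ with local coordinate $w$. Thus $\Sigma$ is the upper half-plane, continued across $(-\infty,0)$ by winding forever around $0$, and across $(1,\infty)$ by winding forever around $1$. Setting $\alpha_j=0$ outside $U_j$ makes $\alpha_j$ continuous on $\Sigma$. A \emph{ray} is a set $\{\alpha_j=\alpha\}$ with $\alpha>0$.

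The surface is covered by the half-planes
$$\Pi_\theta=\{\theta<\alpha_0<\theta+\pi\}\quad(\theta\geq0),\qquad \Pi_\theta=\{|\theta|<\alpha_1<|\theta|+\pi\}\quad(\theta\leq0),$$
and $\Pi_0=U_0\cap U_1$. Put $c_\theta=0$ for $\theta\geq0$ and $c_\theta=1$ for $\theta<0$. Then $\Pi_\theta$ projects bijectively onto $\{w:\im(e^{-i\theta}(w-c_\theta))>0\}$. We define
$$d_\theta=\im\big(e^{-i\theta}(w-c_\theta)\big)\ \text{ on }\Pi_\theta,\qquad d_\theta=0\ \text{ on }\Sigma\setminus\Pi_\theta .$$
The function $(\theta,\omega)\mapsto d_\theta(\omega)$ is continuous on $\R\times\Sigma$.

An open set in the plane is convex when its complement is a union of closed half-planes. We use the same description in $\Sigma$.

\begin{definition}
{\em A \emph{cap} is one of the closed sets
$$C(\theta,h)=\{d_\theta\geq h\}\quad(\theta\in\R,\ h>0),\qquad
C(\theta,0)=\begin{cases}\{\alpha_0\geq\theta\},&\theta>0,\\ \{\alpha_1\geq|\theta|\},&\theta<0.\end{cases}$$
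A connected open set $D\subseteq\Sigma$ is a \emph{based domain} if it contains an upper half-disc in $\Pi_0$ around each point of $(0,1)$. It is a \emph{convex domain} if, in addition, $\Sigma\setminus D$ is a union of caps.}
\end{definition}

We shall use three elementary facts.
\begin{enumerate}
\item[(F1)] If $\Pi_\theta$ meets $\Pi_{\theta'}$, then $|\theta-\theta'|<\pi$.
\item[(F2)] We have $d_\theta\leq r_j$ on $U_j$, and $d_\theta\leq{\rm dist}(w,[0,1])$ on $\Pi_0$.
\item[(F3)] The complement of a cap meets each ray in an initial segment, which may be empty or the whole ray.
\end{enumerate}
These are clear for objects attached to the same centre, $0$ or $1$. Objects attached to different centres meet only in $\Pi_0$. There $\alpha_0+\alpha_1<\pi$, which gives (F1). A cap meets $\Pi_0$ only if $|\theta|<\pi$, and then its trace is $\{\im(e^{-i\theta}(w-c_\theta))\geq h\}$. This affine function of $w$ is nonpositive on $[0,1]$, which gives (F2) and (F3).

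For $n\geq1$ let
$$Q_n=\Sigma\setminus\Big(C(n,0)\cup C(-n,0)\cup\bigcup_{k=-n}^nC(k,n)\Big).$$
These sets increase to $\Sigma$, and $\alpha_0$, $\alpha_1$ and $|w|$ are bounded on each of them. A \emph{polygon} is a set $P$ obtained from some $Q_n$ by removing finitely many caps. By (F2) and (F3), each $P\cap U_j$ has the form $\{0<\alpha_j<A_j,\ r_j<\rho_j(\alpha_j)\}$ with $\rho_j>0$, and these two sets meet in a nonempty convex subset of $\Pi_0$. Hence $P$ is a simply connected convex domain. It is bounded by $[0,1]$ and finitely many other segments, and its interior angles are smaller than $\pi$ at all vertices other than $0$ and $1$.

The next lemma shows that convexity can be checked on the boundary.

\begin{lemma}\label{criterion}
A based domain $D$ is convex if each of its boundary points in $\Sigma$ lies in a cap disjoint from $D$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{criterion}]
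Let $\omega\notin D$. By symmetry we may assume that $\alpha=\alpha_0(\omega)>0$. The set $\alpha_0(D)$ is an interval with infimum $0$. So if the ray $\{\alpha_0=\alpha\}$ misses $D$, then the cap $C(\alpha,0)$ contains $\omega$ and misses $D$. Otherwise the ray contains a point $\omega'\in D$. Between $\omega'$ and $\omega$, possibly at $\omega$, there is a boundary point $\omega''$, which lies in a cap $C$ disjoint from $D$. By (F3), the part of the ray outside $C$ is an interval which contains $\omega'$ but not $\omega''$. Thus $\omega\in C$.
\end{proof}

The following lemma is the link between densities and the surface $\Sigma$.

\begin{lemma}\label{level}
Let $p$ be a probability density on $\R$ with distribution function $G$. Suppose that $p$ is holomorphic and has no zeros near the strip $0\leq\im z\leq y_1$, and that in this strip
$$\im\frac{p'(z)}{p(z)}<0\ \text{ for }\im z>0,\qquad {\rm sgn}(\re z)\re\frac{p'(z)}{p(z)}\leq-\varepsilon\ \text{ for }|\re z|\geq A,$$
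where $A,\varepsilon>0$. Then $G$ lifts to a conformal map $\widetilde G$ of $\{0<\im z<y_1\}$ onto a convex domain, and $\widetilde G$ takes values in $\Pi_0$ near $\R$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{level}]
Write $z=x+iy$, and let $\vartheta=\arg p$ be the branch which vanishes on $\R$. We have $\partial_x\vartheta=\im(p'/p)$ and $\partial_y\vartheta=\partial_x\log|p|=\re(p'/p)$. Hence, for $y>0$, the function $\vartheta$ is strictly decreasing in $x$, positive for $x\leq-A$ and negative for $x\geq A$. Moreover, $|p|$ decays exponentially, so that $G\to0$ as $x\to-\infty$ and $G\to1$ as $x\to\infty$, uniformly in $y$.

We first construct the lift. Fix $z_0$ with $0<\im z_0\leq y_1$ and put $\theta=\vartheta(z_0)$. Followed downwards from $z_0$, the level curve $\{\vartheta=\theta\}$ is a graph $x=x(y)$ over a maximal interval $(y_*,\im z_0]$, where $y_*\geq0$. Along it
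$${\rm d}\im(e^{-i\theta}G)=\im(|p|\dd z)=|p|\dd y .$$
Let $x_*\in[-\infty,\infty]$ be a limit point of $x(y)$ as $y\downarrow y_*$. If $x_*=-\infty$, then $\theta>0$ and $G\to0$ along the corresponding sequence. If $x_*=\infty$, then $\theta<0$ and $G\to1$. If $x_*$ is finite, then $y_*=0$ by maximality and the implicit function theorem, so $\theta=0$ and $G$ tends to a real number. In all three cases we obtain
\begin{equation}\label{support}
\im\big(e^{-i\theta}(G(z_0)-c_\theta)\big)=\int_{y_*}^{\im z_0}|p(x(y)+iy)|\dd y>0 .
\end{equation}
We may therefore define $\widetilde G(z)$ as the point of $\Pi_{\vartheta(z)}$ which lies over $G(z)$. The set $\{(\theta,\omega):\omega\in\Pi_\theta\}$ is open, so $\widetilde G$ agrees near each point with a continuous lift of $G$ and is holomorphic. Near a real point, $\vartheta$ is small and $G$ is close to a point of $(0,1)$ with $\im G>0$. Hence $\widetilde G\in\Pi_0$ there, and the image $D$ of $\{0<\im z<y_1\}$ is a based domain.

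Next, fix $\theta\in\R$ and $s\in(0,y_1]$, and suppose that $d_\theta\circ\widetilde G$ does not vanish identically on $\{0<\im z\leq s\}$. By (F2) it tends to zero at the real axis and at both ends of the strip, so it attains its maximum at some point $z$. Since $G$ is an open map, $\im z=s$. The derivative in $x$ vanishes at $z$, that is, $\sin(\vartheta(z)-\theta)=0$. As $\widetilde G(z)\in\Pi_\theta\cap\Pi_{\vartheta(z)}$, (F1) gives $\vartheta(z)=\theta$. At most one point of the line $\im z=s$ has this property. Consequently,
\begin{equation}\label{strict}
d_{\vartheta(z)}(\widetilde G(z'))<d_{\vartheta(z)}(\widetilde G(z))\qquad\text{if }z'\neq z\text{ and }0<\im z'\leq\im z\leq y_1 .
\end{equation}
In particular, $\widetilde G$ is injective.

Finally, let $\omega=\lim\widetilde G(z_n)$ be a boundary point of $D$. The points $z_n$ cannot accumulate on $\R$ or at the ends of the strip, since then $d_\theta(\omega)=0$ for all $\theta$. Hence $\omega=\widetilde G(z)$ with $\im z=y_1$. By \eqref{strict}, the cap $C(\vartheta(z),d_{\vartheta(z)}(\omega))$ misses $D$, and Lemma \ref{criterion} completes the proof.
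\end{proof}

Let $\Phi$ be the standard normal distribution function. We now identify $\Sigma$ as the upper half of the Riemann surface of $\Phi^{-1}$. This surface is classical, but we include the short argument.

\begin{lemma}\label{gauss}
The function $\Phi$ lifts to a conformal map $\widetilde\Phi$ of $\Hp$ onto $\Sigma$. Every polygon lies in $\widetilde\Phi(\{0<\im z<y\})$ for all large $y$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{gauss}]
Here $p'(z)/p(z)=-z$, so Lemma \ref{level} applies to every strip and $\vartheta(x+iy)=-xy$. By \eqref{support}, each boundary point $\omega$ of $\widetilde\Phi(\{0<\im z<y\})$ satisfies, for some $\theta$,
$$d_\theta(\omega)=\frac1{\sqrt{2\pi}}\int_0^y\exp\Big(\frac{s^2}2-\frac{\theta^2}{2s^2}\Big)\dd s .$$
This integral is positive, and it tends to infinity with $y$ uniformly for $|\theta|\leq n$. On $Q_n$ the functions $d_\theta$ are uniformly bounded, and they vanish for $|\theta|\geq n$. For large $y$ the connected set $Q_n$ thus contains no boundary point of the image. It meets the image near $(0,1)$, so it is contained in it. Both assertions follow.
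\end{proof}

From now on we identify $\Sigma$ with $\Hp$ by means of $\widetilde\Phi$. For a based domain $D$, the union of $D$, $\R$ and the mirror image of $D$ is then a plane domain, which we denote by $\widehat D$. For a lifetime $X$ we put
$$N_X=\Phi^{-1}\circ G_X,$$
so that $N_X(\log X)$ is standard normal. The main theorem of this section reads as follows.

\begin{theorem}\label{geometry}
The following statements are valid.
\begin{enumerate}
\item[\bf a.] If $X$ is HCM, then $N_X$ extends to a conformal map of $\St$ onto $\widehat D_X$, where $D_X\neq\Sigma$ is a convex domain.
\item[\bf b.] Every convex domain $D\neq\Sigma$ equals $D_X$ for an HCM lifetime $X$, whose law is unique up to scale.
\item[\bf c.] If $X$ and $Y$ are HCM, then $X\preceq Y$ if and only if $D_X\subseteq D_Y$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{geometry}]
{\bf a.} Choose elementary lifetimes $X_n$ converging weakly to $X$. We may assume that all medians are equal to one. By \eqref{elementary}, the function $p_{X_n}'/p_{X_n}$ has the form $a-\sum b_je^z/(e^z+t_j)$, so Lemma \ref{level} applies for every $y_1<\pi$. Let $y_n\uparrow\pi$. By reflection, $z\mapsto N_{X_n}(y_nz/\pi)$ is a normalized conformal map of $\St$ onto $\widehat D_n$ for a convex domain $D_n$. These maps belong to $\Pk$ and converge to $N_X$ on $\R$. Hence they converge locally uniformly in $\St$, and the limit is univalent by Hurwitz's theorem. Its image is $\widehat D$ for a based domain $D$. We have $D\neq\Sigma$, because $\St$ is not conformally equivalent to $\C$.

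Let $\omega\in\Sigma$ be a boundary point of $D$. By Lemma \ref{kernel} there are points $\omega_n\to\omega$ which lie in caps $C(\theta_n,h_n)$ disjoint from $D_n$. We have $|\theta_n|\leq\max_j\alpha_j(\omega_n)$ and $h_n\leq d_{\theta_n}(\omega_n)$, so we may assume that $(\theta_n,h_n)\to(\theta,h)$. Each point of $D$ lies in $D_n$ for large $n$, and therefore $D$ misses $\{d_\theta>h\}$.

If $h>0$, then the open set $D$ misses $C(\theta,h)$, and this cap contains $\omega$. If $h=0$, then $D$ misses $\Pi_\theta$, so $\theta\neq0$, say $\theta>0$. Since $D$ is open, connected and based, it misses $C(\theta,0)$. This cap contains $\omega$, because $\alpha_0(\omega_n)\geq\theta_n$. By Lemma \ref{criterion}, $D$ is convex.

{\bf b.} First let $D$ be a polygon. Map $\Hp$ conformally onto $D$ so that $0$ and $\infty$ go to the vertices $0$ and $1$, and let $F$ be the $w$-coordinate of this map. Then $F$ increases from $0$ to $1$ on $(0,\infty)$, and the other vertices are the images of points $-t_j<0$. The Schwarz--Christoffel formula gives
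$$F'(x)=Cx^{a-1}\prod_j(x+t_j)^{-b_j},$$
where $\pi a$ is the angle at $0$ and $\pi(1-b_j)\in(0,\pi)$ is the angle at the image of $-t_j$. The usual proof applies to polygons with several sheets: by reflection, $F''/F'$ is rational, vanishes at infinity, and has simple poles at $0$ and $-t_j$ with residues $a-1$ and $-b_j$. Thus $F$ is the distribution function of an elementary lifetime $X$, and $D_X=D$ by the identity theorem.

For a general $D$, take a dense sequence $(\omega_k)$ in $\Sigma\setminus D$ and caps $C_k\ni\omega_k$ disjoint from $D$. Consider the polygons
\begin{equation}\label{approx}
P_n=Q_n\setminus(C_1\cup\dots\cup C_n).
\end{equation}
The domains $\widehat P_n$ and $\widehat D$ satisfy the conditions of Lemma \ref{kernel}. If $X_n$ is the elementary lifetime with median one and domain $P_n$, then $N_{X_n}$ converges locally uniformly to a conformal map $N$ of $\St$ onto $\widehat D$. This map is symmetric and univalent, so it maps $\R$ increasingly onto $\R$. Hence $\Phi\circ N=G_X$ for a lifetime $X$. On $\R$ we have $-p_X'/p_X=\lim(-p_{X_n}'/p_{X_n})$, so $X$ is HCM by Lemma \ref{bondesson}.

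Two conformal maps of $\St$ onto $\widehat D$ which map $\R$ increasingly onto $\R$ differ by a real translation of $\St$. This proves the uniqueness.

{\bf c.} If $D_X\subseteq D_Y$, then $N_Y^{-1}\circ N_X$ extends $G_Y^{-1}\circ G_X$ and maps $\St_+$ into itself. Conversely, if $\tau$ is such an extension, then $N_X=N_Y\circ\tau$ on $\R$ and hence on $\St$. Thus $D_X\subseteq D_Y$.
\end{proof}

\begin{remark}\label{examples}
{\em Let $Z$ be standard normal. For the lognormal variable $L_\sigma=e^{\sigma Z}$ we have $N_{L_\sigma}(z)=z/\sigma$, so its domain is $\widetilde\Phi(\{0<\im z<\pi/\sigma\})$. For $a+b<1$, the ordinary triangle with base $[0,1]$ and base angles $\pi a$ and $\pi b$ corresponds to the beta prime density $Cx^{a-1}(1+x)^{-a-b}$.}
\end{remark}

\section{\bf Relative ageing of products}

In this section we prove the following characterization.

\begin{theorem}\label{product}
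For a lifetime $Y$ the following statements are equivalent.
\begin{enumerate}
\item[\bf a.] $Y$ is HCM.
\item[\bf b.] $YW\preceq YW'$ for all HCM lifetimes $W$ and $W'$ with $W\preceq W'$.
\item[\bf c.] $YW\preceq Y$ for every HCM lifetime $W$.
\item[\bf d.] $YW\preceq Y$ for every lognormal $W$.
\end{enumerate}
\end{theorem}

The plan is to join $W$ to $W'$ by a monotone path of HCM laws, which Theorem \ref{geometry} makes possible, and to follow the effect of the factor $Y$ on the velocity of this path. We need two lemmas. The first says that $\Pk$ is the cone of infinitesimal increments for the order $\preceq$.

\begin{lemma}\label{flow}
Let $X_t$, $0\leq t\leq t_1$, be lifetimes, and suppose that $G_t=G_{X_t}$ has a positive density $p_t(x)$ which is jointly continuous in $(t,x)$. Assume that
$$G_t(x)=G_0(x)+\int_0^tu_s(x)p_s(x)\dd s,$$
where $u_s\in\Pk$, and where $u_s(x)$ is measurable in $s$ and bounded on compact subsets of $[0,t_1]\times\R$. Then $X_0\preceq X_{t_1}$.
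\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{flow}]
By \eqref{pick} and \eqref{growth}, the functions $u_t$ are locally bounded in $\St$, uniformly in $t$. Hence the equation $\dot z_t=-u_t(z_t)$ has unique local absolutely continuous solutions, which depend holomorphically on $z_0$.

For almost every $t$ we have $\partial_tG_t(x)=u_t(x)p_t(x)$ for all rational $x$, and then for all $x$, since the functions $u_sp_s$ are locally equicontinuous. So along a real solution $x_t$ the locally Lipschitz function $G_t(x_t)$ has derivative zero almost everywhere. Thus $x_t=G_t^{-1}(G_0(x_0))$, and real solutions exist on all of $[0,t_1]$.

Fix one real solution $x_t$, and let $z_0\in\St_+$. By uniqueness $z_t$ never becomes real. Applying \eqref{pick} to $u_t(x_t+\cdot)$, we find that
$$\frac{\rm d}{{\rm d}t}\log\Big|\tanh\frac{z_t-x_t}4\Big|=-\re\frac{u_t(z_t)-u_t(x_t)}{2\sinh((z_t-x_t)/2)}\leq0 .$$
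Hence $z_t$ stays in a compact subset of $\St$ and exists up to time $t_1$. The map $z_0\mapsto z_{t_1}$ is the required extension of $G_{t_1}^{-1}\circ G_0$.
\end{proof}

The second lemma says that the conditional expectation $\E[v(\log W)\mid\log(YW)=x]$ belongs to $\Pk$ whenever $v$ does.

\begin{lemma}\label{efron}
Let $Y$ and $W$ be HCM, and put $p=p_Y$ and $q=p_W$. Suppose that for some $\varepsilon>0$ the function $e^{\varepsilon(\re z)^2}p(z)$ is bounded on every strip $|\im z|\leq y<\pi$. If $v\in\Pk$ and
$$A(z)=\int_\R p(z-s)v(s)q(s)\dd s,\qquad B(z)=\int_\R p(z-s)q(s)\dd s,$$
then $A/B\in\Pk$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{efron}]
By \eqref{growth}, $A$ and $B$ are holomorphic in $\St$. Since $B=p_{YW}$, it has no zeros there by Lemma \ref{bondesson}. Fix $x\in\R$ and consider
$$\Delta(y)=A(x+y)B(x-y)-A(x-y)B(x+y),\qquad y\in\St .$$
For $y>0$ we write $\Delta(y)$ as the absolutely convergent integral
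$$\iint p(x+y-s)p(x-y-t)q(s)q(t)\big(v(s)-v(t)\big)\dd s\dd t$$
and substitute $s=m+r$, $t=m-r$. For fixed $m$, the product $p(x-m+(y-r))\,p(x-m-(y-r))$ is completely monotone in $\cosh(y-r)$ and vanishes at infinity. The product $q(m+r)q(m-r)$ is completely monotone in $\cosh r$. By \eqref{pick}, so is
$$\frac{v(m+r)-v(m-r)}{\sinh r}=\int_{[0,1]}\frac{2\,\mu({\rm d}\lambda)}{\lambda^2e^m+(1-\lambda)^2e^{-m}+2\lambda(1-\lambda)\cosh r}.$$
By Bernstein's theorem, the integral over $r$ is therefore a mixture, with a positive measure not depending on $y$, of the functions
$$J(y)=\int_\R e^{-\beta_1\cosh(y-r)-\beta_2\cosh r}\sinh r\dd r,\qquad\beta_1>0,\ \beta_2\geq0 .$$
We have $\beta_1\cosh(y-r)+\beta_2\cosh r=\rho\cosh(r-r_*)$, where
$$\rho^2=\beta_1^2+\beta_2^2+2\beta_1\beta_2\cosh y,\qquad\rho\sinh r_*=\beta_1\sinh y .$$
The integral representations of the modified Bessel function $K_1$ \cite[eqs. 10.32.9, 10.32.10]{NIST10} give
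$$J(y)=2\beta_1\sinh y\,\frac{K_1(\rho)}\rho=\frac{\beta_1\sinh y}2\int_0^\infty s^{-2}e^{-s-\rho^2/(4s)}\dd s .$$
Thus $J(y)/\sinh y$ is completely monotone in $\cosh y$. After mixing and integrating over $m$, we obtain
$$\Delta(y)=\Psi(\cosh y)\sinh y,$$
where $\Psi$ is completely monotone on $(1,\infty)$, and hence is the Laplace transform of a positive measure there.

Now $\Delta(y)/\sinh y$ is even and holomorphic in $\St$, so $\Psi$ extends holomorphically to $\cosh(\St)=\C\setminus(-\infty,-1]$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Chapter II, Theorem 5b]{Wi46}. Therefore the representation of $\Psi$ remains valid on $(-1,\infty)$, and $\Psi\geq0$ on this interval. For $0<y<\pi$ we conclude that
$$2\,|B(x+iy)|^2\im\frac{A(x+iy)}{B(x+iy)}=\frac{\Delta(iy)}i=\Psi(\cos y)\sin y\geq0 ,$$
as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{product}]
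{\bf a $\Rightarrow$ b.} Since $\preceq$ passes to weak limits, we can make two reductions. First, we approximate $Y$ by an elementary lifetime, multiply the density of its logarithm by $e^{-\varepsilon x^2}$ and renormalize. The result is HCM by Lemma \ref{bondesson}, so we may assume that $p=p_Y$ satisfies the bound in Lemma \ref{efron}.

Second, we normalize the medians of $W$ and $W'$ to one. By Theorem \ref{geometry} we have $D_W\subseteq D_{W'}$. Let $P_n$ and $P_n'$ be the polygons \eqref{approx} for these two domains. The nested polygons $P_n\cap P_n'\subseteq P_n'$ also converge to them in the sense of Lemma \ref{kernel}, so the corresponding laws converge weakly to those of $W$ and $W'$. We may therefore assume that $D_W=P$ and $D_{W'}=P'$ are polygons with $P\subseteq P'$.

Write $\Sigma\setminus P$ as a finite union of caps $C(\theta_j,h_j)$. We push these caps outwards by setting, for $s\geq0$,
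$$C_j(s)=\begin{cases}C(\theta_j,h_j+s),&h_j>0,\\ C(\theta_j+s\,{\rm sgn}\,\theta_j,0),&h_j=0,\end{cases}\qquad P(s)=P'\setminus\bigcup_jC_j(s).$$
The polygons $P(s)$ increase from $P(0)=P$, and $P(s)=P'$ for large $s$. Moreover, $P(s)$ is the interior of $\bigcap_{r>s}P(r)$, and for $s>0$ it equals $\bigcup_{r<s}P(r)$. By Lemma \ref{kernel}, the normalized conformal maps of $\St$ onto $\widehat{P(s)}$ depend continuously on $s$. By Schwarz's lemma, their derivative at $0$ is nondecreasing, and it is constant only where $P(s)$ is constant.

After a change of parameter we thus obtain maps $N_t$, $0\leq t\leq t_1$, as in Lemma \ref{loewner}. By Theorem \ref{geometry}, $N_t=N_{W_t}$ for an HCM lifetime $W_t$, with $W_0=W$ and $W_{t_1}=W'$ in law.

Let $\tau_t$ and $v_t$ be given by Lemma \ref{loewner}. The variable $\xi_t=\tau_t(\log W)$ has the law of $\log W_t$, and $\dot\xi_t=-v_t(\xi_t)$. The distribution function of $\log(YW_t)$ is $G_t(x)=\E\,G_Y(x-\xi_t)$, and its density $p_t(x)=\E\,p(x-\xi_t)$ is positive and jointly continuous. By \eqref{growth} we have $|v_t(\xi)|\leq e^{|\xi|}$. So $p(x-\xi)v_t(\xi)$ is bounded in $(t,\xi)$, locally uniformly in $x$, and Fubini's theorem yields
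$$G_t(x)=G_0(x)+\int_0^tu_s(x)p_s(x)\dd s,\qquad u_s(x)=\frac{\E\,[p(x-\xi_s)v_s(\xi_s)]}{\E\,p(x-\xi_s)} .$$
The functions $u_s$ are locally bounded, uniformly in $s$. Since $W_s$ is HCM, Lemma \ref{efron} shows that $u_s\in\Pk$. Lemma \ref{flow} now gives $YW\preceq YW'$.

{\bf b $\Rightarrow$ c.} By \eqref{approx} it suffices to treat the case when $D_W$ is a polygon. Then Lemma \ref{gauss}, Remark \ref{examples} and Theorem \ref{geometry} show that $W\preceq L_\sigma$ for all small $\sigma$. Hence $YW\preceq YL_\sigma$, and we let $\sigma\to0$.

{\bf c $\Rightarrow$ d.} Lognormal laws are HCM.

{\bf d $\Rightarrow$ a.} Put $G=G_Y$, $G_t(x)=\E\,G(x-\sqrt{2t}Z)$ and $\tau_t=G^{-1}\circ G_t$. By assumption $\tau_t$ is a nonconstant member of $\Pk$, so it is an analytic bijection of $\R$ with positive derivative. Thus $G=G_t\circ\tau_t^{-1}$ is smooth and $p_Y>0$. By \eqref{schwarz}, the function $(z-\tau_t(z))/t$ belongs to $\Pk$. For real $x$ we have $G_t(x)=G(x)+tG''(x)+o(t)$ as $t\downarrow0$, and therefore
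$$\lim_{t\downarrow0}\frac{x-\tau_t(x)}t=-\frac{p_Y'(x)}{p_Y(x)} .$$
Hence $-p_Y'/p_Y\in\Pk$, and $Y$ is HCM by Lemma \ref{bondesson}.
\end{proof}

\section{\bf Products of gamma variables and the $K$-distribution}

We now turn to the family which motivated the paper. The next theorem says that a product of gamma variables ages faster when its shapes are made larger or more nearly equal.

\begin{theorem}\label{gammaproducts}
Let $0<a_1\leq\dots\leq a_n$ and $0<a_1'\leq\dots\leq a_n'$. If $a_1+\dots+a_k\leq a_1'+\dots+a_k'$ for $k=1,\dots,n$, then
$$\gamma_{a_1}\cdots\gamma_{a_n}\preceq\gamma_{a_1'}\cdots\gamma_{a_n'} .$$
In particular, $T_{\gamma_a,\gamma_{a'}}$ is a complete Bernstein function for $0<a\leq a'$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{gammaproducts}]
We first show that
\begin{equation}\label{pinch}
\gamma_{a_1}\gamma_{a_2}\preceq\gamma_{a_1+t}\gamma_{a_2-t},\qquad0\leq t\leq(a_2-a_1)/2 .
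\end{equation}
By continuity we may restrict $t$ to a compact subinterval of $[0,(a_2-a_1)/2)$. Put $a=a_1+t$, $b=a_2-t$ and $\delta=b-a>0$. Let $G_t$ and $p_t$ be the distribution function and the density of $\log(\gamma_a\gamma_b)$. The characteristic function is $\Gamma(a+i\xi)\Gamma(b+i\xi)/(\Gamma(a)\Gamma(b))$. By Gauss's formula for the digamma function, its logarithmic derivative in $t$ equals
$$\int_0^\infty(1-e^{-i\xi r})\nu(r)\dd r,\qquad\nu(r)=\frac{e^{-ar}-e^{-br}}{1-e^{-r}} .$$
Since $\nu$ is integrable, it follows that
$$\partial_tG_t(x)=-\int_0^\infty\big(G_t(x+r)-G_t(x)\big)\nu(r)\dd r=-\int_0^\infty p_t(x+r)\int_r^\infty\nu(s)\dd s\dd r .$$
In particular, $u_t=\partial_tG_t/p_t$ is locally bounded. By Lemma \ref{flow} it remains to show that $u_t\in\Pk$.

Put $y=e^x$. Conditioning on $\gamma_b$ gives $p_t(x)=Cy^aL(y)$, where $L(y)=\E\,e^{-yR}$ and $R=1/\gamma_\delta$. The substitution $\rho=e^r$ leads to
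$$-u_t(x)=\int_1^\infty\kappa(\rho)\frac{L(\rho y)}{L(y)}\dd\rho,\qquad\kappa(\rho)=\int_1^\infty s^{-a}k(\rho s)\dd s,$$
where
$$k(s)=\frac{1-s^{-\delta}}{s-1}=\delta\int_0^1(1-r+rs)^{-\delta-1}\dd r .$$
Thus $k$ and $\kappa$ are completely monotone and vanish at infinity. By Bernstein's theorem, $\kappa(1+s)=\int_{(0,\infty)}e^{-\lambda s}\eta({\rm d}\lambda)$ for a positive measure $\eta$, and hence
$$-u_t(x)=\int_{(0,\infty)}\frac{\E\,[e^{-yR}(\lambda+yR)^{-1}]}{\E\,e^{-yR}}\,\eta({\rm d}\lambda).$$
If $R$ is replaced by a finite sum $\sum_j\gamma_{b_j}/t_j$ of independent gamma variables, then exponential tilting turns the integrand into
$$\E\Big[\Big(\lambda+\sum_j\gamma_{b_j}\frac y{y+t_j}\Big)^{-1}\Big].$$
This function of $y$ is holomorphic in $\C\setminus(-\infty,0]$ and has nonpositive imaginary part in $\Hp$. As a function of $x$ it therefore belongs to $-\Pk$. By Lemma \ref{bondesson}, $R$ is a weak limit of such sums. Since $\Pk$ is closed under pointwise limits and mixtures, $u_t\in\Pk$, and \eqref{pinch} is proved.

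Dividing both sides of \eqref{pinch} by $a_2$ and letting $a_2\to\infty$, we obtain $\gamma_{a_1}\preceq\gamma_{a_1+t}$ for every $t\geq0$. By Theorem \ref{product}, both this relation and \eqref{pinch} remain valid after multiplication by further gamma factors.

Now increase $a_n$ until the two vectors have the same sum. The new vector majorizes $(a_1',\dots,a_n')$. So the latter is reached, up to permutations, by finitely many transfers of the form \eqref{pinch}, see \cite[Lemma 2.B.1]{MOA11}. Transitivity completes the proof.
\end{proof}

The following corollary covers quotients and powers. With $q_1=1$ and $q_2=-1$ it applies to the beta prime and $F$-distributions.

\begin{corollary}\label{powers}
If $0<a_j\leq a_j'$ and $|q_j|\geq1$ for $j=1,\dots,n$, then $\prod_j\gamma_{a_j}^{q_j}\preceq\prod_j\gamma_{a_j'}^{q_j}$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{powers}]
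Raising two lifetimes to the power $q$ replaces $\tau(z)$ by $q\tau(z/q)$. By \eqref{schwarz}, this preserves $\preceq$ when $|q|\geq1$. We then change one factor at a time, using Theorems \ref{product} and \ref{gammaproducts}.
\end{proof}

For two factors the condition of Theorem \ref{gammaproducts} is also necessary, already for the weakest of the ageing orders listed in the introduction.

\begin{theorem}\label{kdistribution}
Let $a,b,a',b'>0$, and let $T$ be the increasing map which transforms a $K$-distribution with shapes $a,b$ into a $K$-distribution with shapes $a',b'$. The following statements are equivalent.
\begin{enumerate}
\item[\bf a.] $T$ is a complete Bernstein function.
\item[\bf b.] $T$ is concave.
\item[\bf c.] $T(x)/x$ is nonincreasing.
\item[\bf d.] $T$ is subadditive.
\item[\bf e.] $\min\{a,b\}\leq\min\{a',b'\}$ and $a+b\leq a'+b'$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{kdistribution}]
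The scales play no role, so we compare $X=\gamma_a\gamma_b$ with $\gamma_{a'}\gamma_{b'}$, where $a\leq b$ and $a'\leq b'$. The implications {\bf a} $\Rightarrow$ {\bf b} $\Rightarrow$ {\bf c} $\Rightarrow$ {\bf d} are standard, and {\bf e} $\Rightarrow$ {\bf a} is Theorem \ref{gammaproducts}.

Suppose that $T$ is subadditive. The asymptotics of the Bessel function $K_{a-b}$ give (see \cite[Section 3]{BPSS26}) $\log F_X(x)\sim a\log x$ as $x\to0$, and
$$-\log(1-F_X(x))=2\sqrt x-\Big(\frac{a+b}2-\frac34\Big)\log x+\mathcal O(1)\quad\text{as }x\to\infty .$$
The first relation implies that $\log T(x)/\log x\to a/a'$ as $x\to0$. Since $T(1/n)\geq T(1)/n$, we get $a\leq a'$. The second implies that $T(x)/x\to1$ as $x\to\infty$, and then that
$$2\sqrt{T(x)}-2\sqrt x=\frac{a'+b'-a-b}2\log x+\mathcal O(1).$$
Subadditivity gives $T(x)/x\geq T(nx)/(nx)$ for every $n$, so $T(x)\geq x$ for all $x>0$. Hence $a+b\leq a'+b'$.
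\end{proof}

\begin{remark}
{\em For $a\leq1$, Theorems \ref{product} and \ref{gammaproducts} give $\gamma_a\gamma_b\preceq\gamma_a\preceq\gamma_1$. This is the complete Bernstein property of the cumulative hazard found in \cite[Theorem 5]{BPSS26}. That theorem also gives the Thorin--Bernstein property for the exponential target, which we do not claim for general targets.}
\end{remark}

\section{\bf Summary}

We compared lifetimes by asking that the increasing map between them be a complete Bernstein function. Up to scale, the HCM laws are the proper convex domains of the surface $\Sigma$, and on this class the comparison is inclusion. Pushing the sides of a polygon outwards gives a Loewner chain of HCM laws. Together with an operator monotone form of Efron's theorem, this shows that an independent HCM factor preserves the order on the HCM class, and that no other lifetime does. Products of independent gamma variables are ordered by weak majorization of their shapes. Within the gamma-gamma family, the complete Bernstein, convex transform, star and superadditive orders coincide, and they are decided by the smaller shape and the sum of the shapes.

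\end{document}
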